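# Learning Parity Decision Trees under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives an algorithm that learns decision trees with linear operations over $GF(2)$ under an *arbitrary, unknown* distribution, from random examples and membership queries. For a tree with $m$ leaves on $n$ variables, the running time is $poly(n,1/\varepsilon)\cdot 2^{O(\log^{12}m)}$. The earlier bounds that we know of are $poly(n)\cdot 2^{O(m)}$ and $n^{O(\log m)}$. The size up to which all such trees are learnable in polynomial time therefore grows from $O(\log n)$ to $2^{(\log n)^{1/12}}$.

The algorithm applies to every linear combination of $m$ indicators of affine subspaces with bounded coefficients. This yields quasi-polynomial time, distribution-free learning of disjoint unions of polynomially many affine subspaces, and of sums of polynomially many polynomial size trees.

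The main tool is a distribution-free search of the Fourier spectrum. Given any weighted sample that correlates with such a function, it finds a parity that correlates with the sample.

## 1 Introduction

Two classical results show that membership queries help in learning decision trees. Kushilevitz and Mansour [KM93] allow each node to test the parity of any set of variables, but measure error under the uniform distribution. Bshouty [Bsh95] allows any distribution, but each node must test a single variable. We ask whether queries still help when *both* the parities and the distribution are arbitrary.

The difficulty lies in the deep leaves. Under the uniform distribution they can be ignored. Another distribution may put all its weight on them, although they contribute only exponentially small amounts to each Fourier coefficient. The exact identification algorithm of [KM93] accordingly takes time exponential in the depth, and a tree with $m$ leaves can have depth $m-1$.

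Our main result replaces this exponential cost by a quasi-polynomial one. Under every distribution, trees with linear operations are learnable in time
$$poly(n,1/\varepsilon,\log 1/\delta)\cdot 2^{O(\log^{12}m)}.$$
The hypothesis is the sign of a sparse polynomial. The proof uses only that the target is a linear combination of $m$ indicators of affine subspaces, which we call its *terms*.

The algorithm of [KM93] divides the spectrum into buckets by fixing one coordinate of the frequency at a time. We divide it along sums of examples, and measure a bucket by its correlation with the sample. A bucket may have to be split $n$ times, so we cannot afford to lose a constant factor in each split. The result is obtained from three ingredients:

- *Quiet splits.* A split is quiet if the discarded half carries very little correlation. Any number of quiet splits together lose at most half the correlation, with a tolerance that does not depend on $n$.
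- *A dichotomy.* If no quiet split is available, then either the bucket already yields a good parity, or $poly(\log m)$ further splits greatly reduce a potential. The potential is a soft count of the terms left in the bucket. It can drop only $O(\log m)$ times, so these splits can be found by exhaustive search.
- *Boosting.* The search finds a correlated parity for every weighting of the sample, and a majority of such parities fits the sample.

We do not obtain time polynomial in $m$. For a single tree of size $n^{\Omega(1)}$, the $n^{O(\log m)}$ algorithm described below remains faster than ours.

### 1.1 Relations to Other Works

The algorithm of [KM93], which builds on [GL89], identifies a tree of depth $d$ exactly in time $poly(n,2^d)$. This gives the distribution-free bound $poly(n)\cdot 2^{O(m)}$. Bellare [Bel92] treats product distributions, under a condition on the spectral norm that small trees need not satisfy.

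The distribution-free query algorithms of [Bsh95, SS96, BBB+00] rely on small DNF and CNF formulas, sparse polynomials, or small multiplicity automata. The indicator of a linear code is a tree with at most $n+1$ leaves, and it can require exponential size in all these representations.

Ehrenfeucht and Haussler [EH89] learn ordinary trees from examples alone in time $n^{O(\log m)}$. This bound extends to linear operations. By [Blu92], the tree is a decision list whose tests are polynomials of degree at most $\log m$ over $GF(2)$, and such lists can be learned by linear algebra, as in [HSW90]. That running time is polynomial only for constant $m$. For recent evidence that examples alone do not suffice, even for ordinary trees, see [Var26].

Disjoint unions of few subspaces need not have small trees [CMS20]. For these functions, and for sums of trees, we know of no earlier quasi-polynomial time distribution-free algorithm.

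Some structure of the target away from the sample must be used. Membership queries do not help in distribution-free agnostic learning [Fel09]. Under cryptographic assumptions they also do not help for general DNF formulas [AK95].

Our proof borrows several ideas:

- Decomposing a function by averaging it over a subspace is central to Green and Sanders [GS08].
- Making progress by passing to a minority of the terms follows the partial identifiers of Wigderson and Yehudayoff [WY16].
- The polynomial in Lemma 3.5 is modeled on the probabilistic polynomials for OR [VV86, ABFR94].
- The random shifts in Lemma 3.4 come from low diameter graph decompositions [LS93, MPX13].
- Boosting over parities is due to Jackson [Jac97]. We use the weights of Freund and Schapire [FS97].

### 1.2 Organization

Section 2 fixes notation and the learning model. Section 3 introduces the potential and proves the dichotomy. Section 4 gives the search for a correlated parity. Section 5 derives the learning algorithms, and Section 6 contains an extension and some open problems.

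## 2 Preliminaries

### 2.1 Fourier Transform

We identify $\{0,1\}^n$ with the vector space $GF(2)^n$. Let $\chi_z(x)=(-1)^{z\cdot x}$ and $\hat f(z)=2^{-n}\sum_x f(x)\chi_z(x)$, so that $f=\sum_z\hat f(z)\chi_z$. We call $z$ a *frequency*. For a linear subspace $U$, let $U^\perp$ be the set of $z$ with $z\cdot y=0$ for all $y\in U$. If $L=b+U$ and $Z$ is uniform in $U^\perp$, then
$$1_L(x)=E[\chi_Z(b)\chi_Z(x)].\tag{1}$$

A *weighted sample* is a real function $\nu$ on $\{0,1\}^n$ with $\sum_x|\nu(x)|\le 1$, given by the list of its non-zero values. We write
$$\langle\nu,h\rangle=\sum_x\nu(x)h(x),\qquad \tilde\nu(z)=\langle\nu,\chi_z\rangle .$$
Note that $|\tilde\nu(z)|\le1$.

### 2.2 Decision trees and sums of subspaces

In a *decision tree with linear operations*, each inner node holds a vector $v$ and branches on $v\cdot x$. Each leaf holds a value in $[-1,1]$. A tree or a function is *boolean* if its values are $\pm1$.

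An *$m$-term function* is a function
$$f=\sum_{j=1}^m a_j1_{L_j},$$
where $a_j\in[-1,1]$ and each $L_j=b_j+U_j$ is an affine subspace. Such a function satisfies $|f|\le m$. Zero coefficients are allowed, so $m$ may always be increased. We assume $m\ge2$.

**Claim 2.1** *A sum of trees with $m$ leaves in total is an $m$-term function. If no point lies in more than $d$ of $s$ given affine subspaces, then the boolean function that equals $1$ exactly on their union is a $2(s+1)^d$-term function.*

**Proof:** The inputs that reach a leaf form an affine subspace or the empty set, which gives the first part. By inclusion-exclusion, the indicator of the union is a signed sum of fewer than $(s+1)^d$ indicators of intersections. Take each of them twice and subtract the constant $1$. □

### 2.3 Learning Model

The learner is given $n,m,\varepsilon$ and $\delta$. It receives independent examples $(x,f(x))$, where $x$ is drawn from an unknown distribution $D$. It may also query $f$ at any point. With probability at least $1-\delta$ it must output an efficiently computable $h$ of error at most $\varepsilon$. The error is $Prob_D[h\ne f]$ for boolean targets and $E_D[(f-h)^2]$ for real targets. Arithmetic on real values is counted at unit cost.

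## 3 Splitting the spectrum

Fix an $m$-term function $f$ and a weighted sample $\nu$. We may assume that $m=2^\ell$ for an integer $\ell\ge 1$. We use the following parameters, none of which depends on $n$:
$$t=6\ell(\ell+3),\quad \lambda=2\ell t,\quad p=12(\lambda+2),\quad g=4p\ell,\quad k=2(\ell+3)g+2,$$
$$\tau=2^{-\lambda-1},\quad \kappa=2^{-tk-\lambda-2},\quad \eta=2^{-2g},\quad \theta=2^{-k}\eta .$$
Thus $t=O(\ell^2)$, $p=O(\ell^3)$, $g=O(\ell^4)$ and $k=O(\ell^5)$. Since $(7/8)^6<1/2$, we have $(7/8)^p\le 2^{-2(\lambda+2)}$.

For a real function $\varphi$ on the frequencies, define its *correlation* by
$$c(\varphi)=\sum_z\varphi(z)\hat f(z)\tilde\nu(z).$$
For a set $F$ of frequencies, let $c(F)=c(1_F)$. The set of all frequencies has correlation $\langle\nu,f\rangle$.

A *bucket* is a set $B=z_0+W^\perp$, where $W$ is a linear subspace. To *pin* a vector $y$ is to pass to the frequencies in $B$ with a prescribed value of $z\cdot y$. For $y\notin W$ this splits $B$ into two *halves*, both of which are buckets. The correlation of a bucket can be estimated by queries, as in [KM93].

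**Lemma 3.1** *If $B=z_0+W^\perp$, then $c(B)=\langle\nu,f_B\rangle$, where $f_B(x)=E_{y\in W}[f(x+y)\chi_{z_0}(y)]$.*

**Proof:** The expectation $E_{y\in W}[\chi_{z+z_0}(y)]$ is $1$ for $z\in B$ and $0$ otherwise. Hence $f_B=\sum_{z\in B}\hat f(z)\chi_z$. □

### 3.1 The potential

The quantities in this subsection are used only in the analysis. Let $Z_j$ be uniform in $U_j^\perp$. By (1),
$$|c(\varphi)|\le\sum_j|a_j|\,E\big[|\varphi(Z_j)|\,|\tilde\nu(Z_j)|\big].\tag{2}$$
For a set $F$ of frequencies, define the *weight* of term $j$, the *size*, and the *ratio* by
$$w_j(F)=|a_j|\,Prob[Z_j\in F],\qquad s(F)=\Big(\sum_jw_j(F)^{1/p}\Big)^p,\qquad R(F)=\frac{s(F)}{|c(F)|}.$$
We set $R(F)=\infty$ if $c(F)=0$. By (2),
$$|c(F)|\le\sum_jw_j(F)\le s(F),\tag{3}$$
so the ratio is always at least $1$. The ratio is our potential.

Let $B$ be any set with $s(B)>0$. Term $j$ is *alive* in $B$ if $w_j(B)>0$. The numbers $u_j=(w_j(B)/s(B))^{1/p}$ form a probability distribution $u$ on the alive terms. For $F\subseteq B$, let $q_j(F)=Prob[Z_j\in F\mid Z_j\in B]$. Then
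$$s(F)=s(B)\Big(\sum_ju_j\,q_j(F)^{1/p}\Big)^p.\tag{4}$$

The next lemma explains the exponent $p$. Splitting never increases the total size, and it decreases the total size greatly if every part misses a constant fraction of the terms.

**Lemma 3.2** *Let $F_1,F_2,\dots$ be disjoint subsets of $B$, each satisfying $u\{j:q_j(F_a)>0\}\le\beta$. Then $\sum_as(F_a)\le\beta^{p-1}s(B)$. In particular, disjoint subsets of any set $B$ have total size at most $s(B)$.*

**Proof:** By (4) and Hölder's inequality, $s(F_a)\le s(B)\beta^{p-1}\sum_ju_jq_j(F_a)$. Sum over $a$ and use $\sum_aq_j(F_a)\le1$. The last statement is the case $\beta=1$, and it is trivial when $s(B)=0$. □

We now bound the effect of a long sequence of quiet splits.

**Lemma 3.3** *Let $B_0\supset B_1\supset\dots\supset B_r$ be buckets with $R(B_0)\le m^{p+1}$. Suppose that each $B_a$ is a half of $B_{a-1}$, and that the other half $F_a$ satisfies $|c(F_a)|\le3\tau|c(B_{a-1})|$. Then $|c(B_r)|\ge|c(B_0)|/2$ and $R(B_r)\le2R(B_0)$.*

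**Proof:** Let $c_0=|c(B_0)|$. Call a term *large* as long as its weight is at least $c_0/(4m)$. The intersection of $U_j^\perp$ with a bucket is empty or affine. Therefore each step leaves $w_j$ unchanged, halves it, or makes it zero. Initially $w_j\le m^{p+1}c_0$. So the number of steps in which some large term loses weight is at most
$$K=m\big((p+2)\ell+3\big).$$
Since $\lambda\ge48\ell$, we have $K\le2^{\lambda/48}\lambda^2$, and hence $24K\tau\le1$.

In every other step, the weight in $F_a$ comes only from terms that are no longer large. Each term loses less than $c_0/(4m)$ in total after it stops being large. By (3), these steps together change the correlation by at most $c_0/4$.

As long as the correlation is at most $2c_0$ in absolute value, the steps of the first kind together change it by at most $6K\tau c_0\le c_0/4$. By induction, $|c(B_a)-c(B_0)|\le c_0/2$ for every $a$. Since $s(B_r)\le s(B_0)$, both claims follow. □

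### 3.2 The dichotomy

We first need a combinatorial lemma. One may think of $e_{ij}$ as a distance from $i$ to $j$, and of $r(i)$ as the radius of a ball around $i$. The lemma places each $j$ inside one ball and well outside all the others.

**Lemma 3.4** *Let $|I|\le m$, and let $e_{ij}\ge0$, for $i,j\in I$, be integers with $e_{jj}=0$. There is a family of at most $t$ maps $r:I\to\mathbb Z$, with values at most $\ell+2$, that has the following property. For every $j\in I$ there are a map $r$ in the family and an index $i$ such that*
$$r(i)=e_{ij},\qquad r(i')\le e_{i'j}-2\ \text{ for all } i'\neq i .$$

**Proof:** Choose independent non-negative integers $\gamma_i$ with $Prob[\gamma_i\ge a]=2^{-a}$ for $a\ge0$. Fix $j$, and let $X_i=\gamma_i-e_{ij}$. Say that $i$ *leads* if $X_i\ge X_{i'}$ for all $i'\ne i$. Say that $i$ *wins* if $X_i\ge X_{i'}+2$ for all $i'\ne i$.

For every integer $a$ we have $Prob[\gamma_i\ge a+2]\ge\frac14Prob[\gamma_i\ge a]$. Conditioning on the other variables shows that $i$ wins with at least a quarter of the probability that it leads. Some index always leads and at most one wins, so there is a winner with probability at least $1/4$.

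The probability that some $\gamma_i$ exceeds $\ell+2$ is at most $1/8$. Thus, with probability at least $1/8$, there is a winner $i$ and all the $\gamma_{i'}$ are at most $\ell+2$. In this case $0\le X_j\le X_i\le\ell+2$, and the map $r(i')=\gamma_{i'}-X_i$ serves $j$.

By averaging, for any set of indices $j$ there is a choice of $\gamma$, with values at most $\ell+2$, such that the $\ell+3$ maps $\gamma-a$, for $0\le a\le\ell+2$, serve at least an eighth of the set. Repeat this $6\ell$ times on the indices not yet served. None remains, because $(7/8)^{6\ell}m<1$. □

Call a term $i$ *relevant* to a bucket $B$ if it is alive in $B$ and
$$E[\tilde\nu(Z_i)^2\mid Z_i\in B]\ge\eta .$$
Section 4 shows how the sample supplies the vectors required in the next lemma.

**Lemma 3.5** *Let $B=z_0+W^\perp$ be a bucket with $R(B)\le2m^{p+1}$. For every relevant term $i$, let $Y_i\subseteq U_i+W$ be a set of $k$ vectors that are linearly independent modulo $W$. Then at least one of the following holds.*

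1. *Some $y\notin W$ in the span of some $Y_i$ gives a half $F$ of $B$ with $|c(F)|\le\tau|c(B)|$.*
2. *Pinning the vectors of at most $t$ of the sets $Y_i$ gives a bucket $B'$ with $R(B')\le2^{-\lambda-2}R(B)$ and $|c(B')|\ge\kappa|c(B)|$.*

**Proof:** Assume that the second alternative fails. Any $t$ or fewer of the sets $Y_i$ partition $B$ into at most $2^{tk}$ buckets, which we call *cells*. By assumption every cell $B'$ satisfies
$$|c(B')|\le\Big(2^{\lambda+2}\frac{s(B')}{s(B)}+\kappa\Big)|c(B)|.$$
Since $2^{\lambda+2}(7/8)^p+2^{tk}\kappa\le\tau$, summing over cells gives the following fact.

> $(*)$ If $F$ is a union of cells of one such partition, and their sizes add up to at most $(7/8)^ps(B)$, then $|c(F)|\le\tau|c(B)|$.

For a relevant term $i$, define the *pattern* of a frequency $z$ as $\pi_i(z)=(z\cdot y)_{y\in Y_i}\in GF(2)^k$. For an alive term $j$, let
$$P_{ij}=\pi_i(U_j^\perp\cap B),\qquad d_{ij}=\dim P_{ij}.$$
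The set $P_{ij}$ is an affine subspace. Conditioned on $Z_j\in B$, the pattern $\pi_i(Z_j)$ is uniform in $P_{ij}$. We have $d_{ii}=0$, because $Y_i\subseteq U_i+W$. Let $\Delta=(\ell+3)g$, so that $k=2\Delta+2$. There are two cases.

*Case 1: some relevant $i$ has $u\{j:d_{ij}\le\Delta\}\ge3/4$.*

Call a pattern $v$ *popular* if $u\{j:v\in P_{ij}\}>3/4$. For a popular $v$, the terms $j$ with both $d_{ij}\le\Delta$ and $v\in P_{ij}$ have $u$-measure at least $1/2$. On the other hand, an affine subspace of dimension at most $\Delta$ contains at most $\Delta+1$ members of any affinely independent set. By double counting, an affinely independent set of popular patterns has at most $2(\Delta+1)=k$ members.

Hence the popular patterns do not affinely span $GF(2)^k$, and they all lie in an affine hyperplane. Its normal is a non-zero combination $y$ of the vectors of $Y_i$, so $y\notin W$. One half $F$ of $B$ along $y$ consists only of cells whose patterns are not popular. By Lemma 3.2, their total size is at most $(3/4)^{p-1}s(B)\le(7/8)^ps(B)$. Now $(*)$ gives the first alternative.

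*Case 2: every relevant $i$ has $u\{j:d_{ij}\le\Delta\}<3/4$.*

We derive a contradiction. For a relevant $i$ and an integer $r\le\ell+2$, define the *test*
$$T_{i,r}=\{z\in B:\ \pi_i(z)\in P_{ij}\text{ for some alive } j \text{ with } d_{ij}\le rg\}.$$
The test is empty if $r<0$, and it accepts at most $m2^{rg}$ patterns. Therefore, for every alive $j$,
$$q_j(T_{i,r})=1\ \text{ if } d_{ij}\le rg,\qquad q_j(T_{i,r})\le m2^{-g}\ \text{ if } d_{ij}>(r+1)g.\tag{5}$$
We have $(r+1)g\le\Delta$ and $m2^{-g}\le8^{-p}$. So (4) gives
$$s(T_{i,r})\le\Big(\frac34+\frac18\Big)^ps(B)=(7/8)^ps(B).\tag{6}$$

Apply Lemma 3.4 to the set $I$ of relevant terms, with $e_{ij}=\lceil d_{ij}/g\rceil$. Define
$$Q=1_B\cdot\prod_r\Big(1-\sum_{i\in I}1_{T_{i,r(i)}}\Big),$$
where the product is over the resulting family of maps. Note that $|Q|\le(m+1)^t\le2^\lambda$. We estimate $c(Q)$ in two ways.

First, expand the product. It equals $1_B$ plus at most $2^\lambda$ functions $\pm1_F$, where each $F$ is an intersection of at least one and at most $t$ tests. Such an $F$ is a union of cells and is contained in a test. By Lemma 3.2 and (6), the fact $(*)$ applies to it. Hence
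$$|c(Q)|\ge(1-2^\lambda\tau)|c(B)|=|c(B)|/2.\tag{7}$$

Second, consider the terms one at a time. Let $j$ be relevant, and take the map $r$ and the index $i$ that Lemma 3.4 provides for $j$. Then $d_{ij}\le r(i)g$, while $d_{i'j}>(r(i')+1)g$ for every $i'\ne i$. Condition on $Z_j\in B$. By (5), except with probability $m^22^{-g}$, the frequency $Z_j$ lies in exactly one of the tests belonging to $r$. In that event $Q(Z_j)=0$.

If $j$ is alive but not relevant, the Cauchy-Schwarz inequality gives $E[|\tilde\nu(Z_j)|\mid Z_j\in B]\le\sqrt\eta=2^{-g}$. So for every alive $j$,
$$E\big[|Q(Z_j)|\,|\tilde\nu(Z_j)|\ \big|\ Z_j\in B\big]\le2^\lambda m^22^{-g}.$$
Using (2), (3) and the bound on $R(B)$, we get
$$|c(Q)|\le2^\lambda m^22^{-g}s(B)\le2^{\lambda+1+(p+3)\ell-g}|c(B)|\le|c(B)|/4 .$$
Since $c(B)\ne0$, this contradicts (7). □

## 4 Finding a correlated parity

For a bucket $B=z_0+W^\perp$ and a coset $A$ of $W$, let
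$$\omega(A)=|\langle\nu,\chi_{z_0}1_A\rangle| .$$
This number does not depend on the choice of $z_0\in B$, and $\sum_A\omega(A)\le1$. The non-zero values of $\omega$ can be computed from $\nu$ by linear algebra. The next two lemmas show that either $\omega$ has a large value and we are done, or sampling from $\omega$ supplies the sets $Y_i$.

**Lemma 4.1** *Given an affine subspace $A$ and a frequency $z$ with $|\langle\nu,\chi_z1_A\rangle|\ge\theta$, one can find in polynomial time a frequency $z'$ with $|\tilde\nu(z')|\ge\theta$.*

**Proof:** If $A$ is not the whole space, write $A=\{x\in A':v\cdot x=b\}$ with $\dim A'=\dim A+1$. Then $\chi_z1_A=\frac12(\chi_z\pm\chi_{z+v})1_{A'}$. So one of $z$ and $z+v$ satisfies the hypothesis on $A'$. Repeat at most $n$ times. □

**Lemma 4.2** *Suppose that $\omega$ is not identically zero and that $\omega(A)<\theta$ for all $A$. Draw $(k+1)M$ cosets independently, with probabilities proportional to $\omega$, and take a point from each. Let $Y$ be the set of pairwise sums of these points. With probability at least $1-m(k+1)e^{-\eta M/2}$, for every relevant $i$ the set $Y$ contains $k$ vectors of $U_i+W$ that are linearly independent modulo $W$.*

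**Proof:** Let $i$ be relevant, and write $U_i^\perp\cap B=z_i+(U_i+W)^\perp$. Expanding the square gives
$$\eta\le E[\tilde\nu(Z_i)^2\mid Z_i\in B]=\sum_C\langle\nu,\chi_{z_i}1_C\rangle^2,$$
where $C$ ranges over the cosets of $U_i+W$. The numbers $|\langle\nu,\chi_{z_i}1_C\rangle|$ add up to at most $1$, so one of them is at least $\eta$. For this $C$ we have $\sum_{A\subseteq C}\omega(A)\ge\eta$.

Divide the draws into $k+1$ blocks of length $M$. From each block we try to select a point of $C$ outside the affine span, modulo $W$, of the points selected earlier. That span consists of at most $2^{k-1}$ cosets of $W$, whose total $\omega$-value is at most $2^{k-1}\theta=\eta/2$. So each draw is suitable with probability at least $\eta/2$, and a block fails with probability at most $e^{-\eta M/2}$.

If no block fails, adding the first selected point to each of the others gives the $k$ vectors. A union bound over blocks and terms completes the proof. □

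### The Algorithm

Let
$$J=13\ell,\qquad M=\Big\lceil\frac2\eta\ln\big(4m(k+1)(J+1)(n+1)\big)\Big\rceil,\qquad \xi=\frac{\tau(\kappa/2)^{J+1}}{4m}.$$
The algorithm appears in Figure 1. There $\tilde c$ denotes an estimate of $c$ with additive error at most $\xi$, obtained by sampling the expression in Lemma 3.1. The initial call is `Search`$(\{0,1\}^n,0)$.

```
SUBROUTINE Search(B, a)          /* B = z0 + W^⊥; a is the depth */
  REPEAT
    IF ω(A) ≥ θ for some coset A of W THEN OUTPUT (z0, A) and HALT.
    IF ω is identically zero THEN RETURN.
    Draw a fresh set Y as in Lemma 4.2.
    IF some y ∉ W that is a sum of at most k vectors of Y
       gives a half F of B with |c~(F)| ≤ 2τ|c~(B)|
    THEN replace B by its other half.
  UNTIL no such y is found.
  IF a < J THEN
    FOR every bucket B' obtained from B by pinning
        at most tk vectors of the last Y:  Search(B', a+1).
```

Figure 1: Subroutine Search

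The algorithm never computes $R(B)$. It makes the quiet splits greedily, and it tries all possibilities for the others.

### Detailed analysis

A call `Search`$(B,a)$ is *good* if, on entry,
$$R(B)\le m^{p+1}2^{-a(\lambda+1)}\qquad\text{and}\qquad|c(B)|\ge(\kappa/2)^a/m .$$
Since $R(B)\ge1$, the first condition forces $a\le(p+1)\ell/(\lambda+1)\le J$.

**Lemma 4.3** *Consider a good call. Suppose that its estimates have error at most $\xi$, and that its sets $Y$ satisfy the conclusion of Lemma 4.2. Then the call either produces an output or has a good call in its FOR loop.*

**Proof:** Suppose that the current bucket $B$ has $|c(B)|\ge4\xi/\tau$. Then a half $F$ with $|c(F)|\le\tau|c(B)|$ passes the comparison in Figure 1. Conversely, a half that passes has $|c(F)|\le3\tau|c(B)|$.

Let $B_0$ be the bucket on entry, and note that $|c(B_0)|/2\ge4\xi/\tau$. By induction and Lemma 3.3, every bucket $B$ in the REPEAT loop satisfies
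$$|c(B)|\ge|c(B_0)|/2,\qquad R(B)\le2R(B_0).$$
On each coset of $W$ the function $f_B$ is a multiple of $\chi_{z_0}$. Since $c(B)\neq0$, it follows that $\omega$ is not identically zero.

Suppose that the loop ends without an output. Apply Lemma 3.5 to the final bucket, with sets $Y_i\subseteq Y$. The first alternative would have continued the loop, so the second holds. It gives a bucket $B'$ with
$$R(B')\le2^{-\lambda-1}R(B_0),\qquad|c(B')|\ge(\kappa/2)|c(B_0)|.$$
Thus `Search`$(B',a+1)$ is good. In particular $a+1\le J$, so this call appears in the FOR loop. □

We can now state the performance of the search.

**Theorem 4.4** *There is a randomized algorithm with the following property. It receives $m$, $\delta$, a weighted sample $\nu$ on $N$ points, and membership queries to an $m$-term function $f$ with $|\langle\nu,f\rangle|\ge1/m$. With probability at least $1-\delta$ it outputs a frequency $z$ with*
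$$|\langle\nu,\chi_z\rangle|\ge\theta=2^{-O(\log^5m)}.$$
*Its running time is $poly(n,N,\log1/\delta)\cdot2^{O(\log^{12}m)}$.*

**Proof:** We first bound the time. Every set $Y$ has size at most $2^{O(\ell^4)}\ln^2(3n)$. A call runs its REPEAT loop at most $n+1$ times and examines at most $(|Y|+1)^k$ vectors each time. It makes at most $(2|Y|+1)^{tk}$ recursive calls. The depth is at most $J$, and $tkJ=O(\ell^8)$. So the total number of estimates is at most
$$(n+1)\cdot2^{O(\ell^{12})}(\ln3n)^{O(\ell^8)}\le poly(n)\cdot2^{O(\ell^{12})},$$
where we used $(\ln y)^b\le b^by$ for $y,b\ge1$.

To estimate $c(B)$, choose $x$ with probability $|\nu(x)|$ and $y$ uniformly in $W$. Return $sign(\nu(x))f(x+y)\chi_{z_0}(y)$, or return $0$ with the remaining probability. This variable lies in $[-m,m]$, and by Lemma 3.1 its mean is $c(B)$. We have $1/\xi=2^{O(\ell^8)}$. By Hoeffding's inequality, within the stated time we can make all the estimates simultaneously accurate with probability at least $3/4$.

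The initial call is good, because $s(\{0,1\}^n)\le m^p$ and $|c(\{0,1\}^n)|\ge1/m$. From each good call, follow the first good call in its FOR loop. At most $(J+1)(n+1)$ sets $Y$ are drawn along this path, each with fresh randomness. By Lemma 4.2 and the choice of $M$, the probability that any of them fails is at most $1/4$.

The path has depth at most $J$. So by Lemma 4.3 the algorithm produces an output with probability at least $1/2$. Any output, whichever call produces it, yields the required $z$ by Lemma 4.1. Repeating $\lceil\log_21/\delta\rceil$ times completes the proof. □

## 5 Decision trees

For a boolean target, Theorem 4.4 applies to every weighting of a labeled sample. We can therefore boost it.

**Lemma 5.1** *Let $f$ be a boolean $m$-term function. Given $N$ points and membership queries to $f$, one can find, with probability at least $1-\delta$, a sum $h$ of $T=\lceil3\theta^{-2}\ln2N\rceil$ signed parities such that $sign(h)=f$ on all the points. The time is $poly(n,N,\log1/\delta)\cdot2^{O(\log^{12}m)}$.*

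**Proof:** Start with $h=0$. Let $\Phi=\sum_xe^{-\theta f(x)h(x)}$, where the sum is over the given points. In each round, let $P$ be the distribution proportional to the summands, and let $\nu=fP$. Then $\langle\nu,f\rangle=1$. Theorem 4.4, run with failure probability $\delta/T$, gives a signed parity $\chi$ with $E_P[f\chi]\ge\theta$. Adding $\chi$ to $h$ multiplies $\Phi$ by
$$\cosh\theta-E_P[f\chi]\sinh\theta\le\cosh\theta-\theta^2\le1-\theta^2/3 .$$
After $T$ rounds we have $\Phi\le1/2$, so $fh>0$ on every point. □

There are at most $2^{(n+1)T}$ possible hypotheses. A fixed hypothesis of error greater than $\varepsilon$ agrees with $N$ random examples with probability at most $e^{-\varepsilon N}$. It therefore suffices to choose $N$ with $\varepsilon N\ge(n+1)T+\ln(2/\delta)$, and to apply Lemma 5.1 with failure probability $\delta/2$. Since $T$ is logarithmic in $N$, we can take $N$ polynomial in $n,1/\theta,1/\varepsilon$ and $\log1/\delta$. Together with Claim 2.1, this proves our main theorem.

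**Theorem 5.2** *Boolean decision trees with linear operations and $m$ leaves, and more generally boolean $m$-term functions, can be learned under every distribution, from examples and membership queries, in time*
$$poly(n,1/\varepsilon,\log1/\delta)\cdot2^{O(\log^{12}m)} .$$

**Corollary 5.3** *Under every distribution, with membership queries:*

1. *Trees with linear operations and $2^{O((\log n)^{1/12})}$ leaves, of any depth, are learnable in polynomial time.*
2. *Unions of $poly(n)$ affine subspaces in which each point is covered at most $poly(\log n)$ times are learnable in quasi-polynomial time. This includes disjoint unions.*

### Sums of trees

Now let $f$ be a real $m$-term function, and let $\varepsilon\le1$. Draw $N$ examples, and write $E_S$ for the average over them. We maintain a set of parities, initially empty, and the least squares fit $h$ to $f$ in their span. The residual $\rho=f-h$ is orthogonal to $h$ on the sample, so
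$$E_S[\rho f]=E_S[\rho^2]\le E_S[f^2]\le m^2 .$$

Suppose that $E_S[\rho^2]>\varepsilon/2$. Give each example $x$ the weight $\rho(x)/(mN)$. By the Cauchy-Schwarz inequality this is a weighted sample $\nu$, and $\langle\nu,f\rangle\ge\varepsilon/(2m)$. Apply Theorem 4.4 with $\lceil2m/\varepsilon\rceil$ in place of $m$, and let $\theta'$ be the corresponding value of $\theta$. We obtain $z$ with $|E_S[\rho\chi_z]|\ge m\theta'$. Adding $\chi_z$ to the set decreases $E_S[\rho^2]$ by at least $(m\theta')^2$. So after at most $T=\lceil(\theta')^{-2}\rceil$ rounds, each run with failure probability $\delta/(2T)$, the empirical error is at most $\varepsilon/2$.

We output $h$ truncated to $[-m,m]$, which does not increase its error. To pass from the sample to $D$, we use the uniform convergence theorem of [Hau92] in the following form. Fix a linear space of functions of dimension at most $T$. Then $poly(T,m,1/\varepsilon,\log1/\delta')$ examples ensure, with probability $1-\delta'$, that the empirical and true squared errors of all its truncated members differ by at most $\varepsilon/2$. Take $\delta'=2^{-nT}\delta/2$, and apply a union bound over all choices of $T$ parities. We have proved the following.

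**Theorem 5.4** *Real $m$-term functions, and in particular sums of trees with linear operations and $m$ leaves in total, can be learned to squared error $\varepsilon$ under every distribution, from examples and membership queries, in time*
$$poly(n,\log1/\delta)\cdot2^{O(\log^{12}(m/\varepsilon))}.$$

## 6 Extensions and Open Problems

Theorem 5.2 extends to trees whose leaves carry arbitrary labels. There are at most $m$ labels. With probability $1-\delta/2$, a sample of size $O((m/\varepsilon)\log(m/\delta))$ contains every label of probability at least $\varepsilon/(2m)$. For each label seen, the question whether $f(x)$ has that label is answered by a boolean tree with $m$ leaves. Learning each of these trees with error $\varepsilon/(2m)$ predicts the label with error at most $\varepsilon$.

The main open problem is whether the running time for trees can be made polynomial in $m$. We have not tried to optimize the exponent $12$, but a polynomial bound would require two changes. The polynomial $Q$ in Lemma 3.5 has quasi-polynomially many monomials, and the splits that reduce the potential are found by enumeration. Our proof does not use the fact that the leaves of a tree partition the cube, and this fact may help.

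We also leave open whether a similar bound holds for exact learning from membership and equivalence queries.
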